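# On the kernel and the unbounded directions of generic linear interval parametric systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every unbounded direction of a linear interval parametric system lies in its kernel, but the converse can fail. We ask when the converse holds for almost all data. For the united solution set of an $n\times n$ system with $n\ge3$ and $K\ge1$ interval parameters, there are two thresholds. For almost all data, the unbounded directions are nowhere dense among the nonzero kernel vectors if $K<n$, and dense if $K\ge n$. They include all nonzero kernel vectors for almost all data if and only if $K\ge 2n-3$. We also decide the latter property for AE solution sets, for every quantifier pattern and every format with at least as many equations as unknowns. For symmetric, Toeplitz and Hankel interval matrices with nondegenerate entries, it holds for all but finitely many scalings of the radii.

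## 1 Introduction

A solvable real system $Ax=b$ has a ray of solutions in direction $y$ precisely when $Ay=0$. Hladík [8] examined what remains of this fact when the coefficients depend on interval parameters, and observed that it may fail. Small counterexamples have rather special data, so one might expect the failure to disappear under a perturbation. We show that this depends on the number of parameters, and for square and overdetermined systems we find the exact number needed.

**Parametric systems and their solutions.** Given $A^{(k)}\in\mathbb R^{m\times n}$ and $b^{(k)}\in\mathbb R^m$, $k=0,\dots,K$, consider the systems $A(p)x=b(p)$, where
$$
A(p)=A^{(0)}+\sum_{k=1}^Kp_kA^{(k)},\qquad b(p)=b^{(0)}+\sum_{k=1}^Kp_kb^{(k)},\qquad p\in P:=[-1,1]^K .
$$
Other interval domains reduce to $P$ by absorbing the midpoints and radii into the data.

Split $p=(p^\exists,p^\forall)$ into $E$ existential and $U$ universal parameters, so that $K=E+U$. The *AE solution set* (see Popova [10]) is
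$$
\Sigma=\{x\in\mathbb R^n;\ \forall p^\forall\in[-1,1]^U\ \exists p^\exists\in[-1,1]^E:\ A(p)x=b(p)\}.
$$
For $U=0$ it is called the *united solution set*.

**Kernel and unbounded directions.** Following [8], put
$$
\begin{aligned}
\Sigma_{unb}&=\{y\in\mathbb R^n;\ \exists x\in\Sigma\ \forall\alpha\ge0:\ x+\alpha y\in\Sigma\},\\
\Sigma_{ker}&=\{y\in\mathbb R^n;\ \forall p^\forall\in[-1,1]^U\ \exists p^\exists\in[-1,1]^E:\ A(p)y=0\}.
\end{aligned}
$$
One always has $\Sigma_{unb}\subseteq\Sigma_{ker}$ [8, Theorems 2 and 5]. We denote the difference by
$$
\Sigma_{gap}=\Sigma_{ker}\setminus(\Sigma_{unb}\cup\{0\})
$$
and call the system *exact* if $\Sigma_{gap}=\emptyset$. For $\Sigma\ne\emptyset$, exactness means $\Sigma_{unb}=\Sigma_{ker}$.

Exactness is known for nonempty tolerable solution sets, where the matrix depends on no existential parameter; see Sharaya [13], Popova [11] and Hladík [8]. Jansson [9] and Popova [12] related singularity of the matrix to unboundedness of the united solution set, which is a weaker property than containing a ray.

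It is also stated in [8] that solvable ordinary interval systems are exact, and that $\operatorname{int}\Sigma_{ker}\subseteq\operatorname{int}\Sigma_{unb}$ whenever $\Sigma\neq\emptyset$. These two statements need an additional hypothesis. Indeed, the equation
$$
(1+p)x=1,\qquad p\in[-1,1], \tag{1}
$$
has $\Sigma=[\frac12,\infty)$ and $\Sigma_{ker}=\mathbb R$. We do not use them.

**Generic systems.** Fix $m,n,E,U$. The phrase "almost all systems" refers to the Lebesgue measure on the space of the data $A^{(k)},b^{(k)}$. We are not aware of earlier work on whether almost all systems are exact. Our main result (Theorem 4) says that, for $m\ge n$, this is so if and only if
$$
K\ge m+n-2,\qquad\text{or}\qquad K=m+n-3\ \text{ and }\ 2^U\le n-2,\qquad\text{or}\qquad (m-E)(U+1)\ge n .
$$
For united solution sets with $m=n\ge3$, we obtain the following picture.

| Number of parameters | Behaviour of almost all systems |
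|---|---|
| $1\le K<n$ | $\Sigma_{unb}\setminus\{0\}$ is nowhere dense in $\Sigma_{ker}\setminus\{0\}$. |
| $n\le K\le 2n-4$ | It is dense, and $\dim\Sigma_{gap}\le 2n-3-K$. |
| $K\ge 2n-3$ | The system is exact. |

In the first two ranges, exactness fails on a nonempty open set of data. In the second range, the dimension bound is attained on such a set.

**Road map.** Section 2 gives two sufficient conditions for a kernel vector to be an unbounded direction, and an obstruction that survives perturbations. Section 3 applies them to structured and to generic systems. Section 4 completes the classification for all quantifier patterns.

## 2 General results

We use three standard tools; see [2, 5] for the first two and [7] for the third. All sets defined from the data by first-order formulas are semialgebraic, and we put $\dim\emptyset=-\infty$.

- **(T1)** The dimension of a semialgebraic set does not increase under closure or semialgebraic maps. For a semialgebraic map, the set $B$ of points with a $d$-dimensional fibre is semialgebraic, and its preimage has dimension $\dim B+d$.
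- **(T2)** The domain of a real semialgebraic function splits into finitely many $C^1$ manifolds, on each of which the function is $C^1$ and has finitely many critical values.
- **(T3)** If a smooth map $F(a,z)$ is a submersion, then $F(a,\cdot)$ is transversal to a given submanifold for almost all $a$.

### 2.1 Homogeneous form

We identify a system with the linear map $M\colon\mathbb R^{n+1}\to\mathbb R^{m\times(K+1)}$ given by
$$
M(x,t)=\big(A^{(0)}x-tb^{(0)}\ \big|\ \cdots\ \big|\ A^{(K)}x-tb^{(K)}\big).
$$
Every linear map arises in this way. Write $\hat p=(1,p_1,\dots,p_K)^T$, with coordinates indexed from $0$. By a *vertex* $u$ we mean a vertex of $[-1,1]^U$; for $U=0$ there is exactly one.

For $N\in\mathbb R^{m\times(K+1)}$, let $N^\exists$ consist of the columns belonging to existential parameters, and define
$$
P_u(N)=\{p\in P;\ p^\forall=u,\ N\hat p=0\},
$$
$$
\rho(N)=\max_{u}\ \min\{\|p^\exists\|_\infty;\ p\in\mathbb R^K,\ p^\forall=u,\ N\hat p=0\}.
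$$
Here $u$ runs over the vertices and $\min\emptyset=\infty$. By convexity, maximizing over the whole cube $[-1,1]^U$ gives the same value. The number $\rho(N)$ depends only on $\ker N$. If it is finite, then all columns of $N$ lie in the range of $N^\exists$, so
$$
\rho(N)<\infty\ \Rightarrow\ \operatorname{rank}N=\operatorname{rank}N^\exists. \tag{2}
$$

Call $N$ *admissible* if $\rho(N)\le1$. Then $x\in\Sigma$ if and only if $M(x,1)$ is admissible, and $y\in\Sigma_{ker}$ if and only if $M(y,0)$ is admissible. The initial point of a ray can be moved along the ray. Substituting $t=1/\alpha$, we see that $y\in\Sigma_{unb}$ if and only if there is $x$ such that
$$
M(y,0)+tM(x,1)\ \text{ is admissible for all small } t>0. \tag{3}
$$
Condition (3) is unchanged if a multiple of $y$ is added to $x$.

For $r>0$, let $M_r$ arise from $M$ by multiplying the existential columns by $r$. This amounts to letting the existential parameters range over $[-r,r]$, and it divides $\rho$ by $r$.

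Finally, let $\mathcal R_s$ be the manifold of $m\times(K+1)$ matrices of rank $s$. Its codimension is $(m-s)(K+1-s)$. Its tangent space at $N$ consists of the matrices that map $\ker N$ into the range of $N$.

**Lemma 1.** *The function $\rho$ is finite and locally Lipschitz on the open set where $\operatorname{rank}N^\exists=m$.*

*Proof.* On a small ball in this set, the existential parts have right inverses of norm at most some $\kappa$, and hence $\rho$ is bounded there. Let $N,N'$ lie in the ball, and let $p$ be a minimizer for $N$ at a vertex $u$. The residual $N'\hat p=(N'-N)\hat p$ can be removed by a change of $p^\exists$ of norm at most $\kappa\|N'-N\|\,\|\hat p\|$. Since $\hat p$ is bounded and the roles of $N,N'$ are symmetric, the claim follows. ∎

### 2.2 Sufficient conditions

The first condition concerns vectors $y$ for which $M(y,0)$ has full row rank. Its proof applies Sard's theorem stratum by stratum, a device familiar from nonsmooth analysis [3].

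**Theorem 1.** *For any $A^{(0)},\dots,A^{(K)}$ there is a finite set $R$ with the following property. For every positive $r\notin R$ and all $b^{(0)},\dots,b^{(K)}$, each kernel vector $y$ of the system $M_r$ with $\operatorname{rank}M(y,0)=m$ is an unbounded direction of $M_r$.*

*Proof.* Consider $\varphi(y)=\rho(M(y,0))$ on the set where $M(y,0)^\exists$ has rank $m$. This function is semialgebraic and does not depend on the $b^{(k)}$. Split its domain according to (T2), and let $R$ collect the critical values on all pieces.

Let $r\notin R$ and let $y$ be as in the statement. By (2), $y$ lies in the domain of $\varphi$, and $\varphi(y)\le r$. If $\varphi(y)<r$, then (3) holds for $M_r$ with any $x$ by Lemma 1.

Suppose that $\varphi(y)=r$. The piece containing $y$ then contains a $C^1$ curve $\xi$ with $\xi(0)=y$ and $(\varphi\circ\xi)'(0)=-1$. Let $\kappa$ be a Lipschitz constant of $\rho\circ M$ near $(y,0)$, and put $x=(\kappa+1)\xi'(0)$. The distance between $(y+tx,t)$ and $(\xi((\kappa+1)t),0)$ is $t+o(t)$. Therefore
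$$
\rho\big(M(y+tx,t)\big)\le r-(\kappa+1)t+\kappa t+o(t)<r
$$
for small $t>0$. This is (3) for $M_r$. ∎

The second condition allows the rank to drop, but it requires a strict inequality.

**Proposition 1.** *Let $K+1-m\ge 2^U$. Suppose that $N=M(y,0)$ has rank $s$ and that $\rho(N)<1$. If $s<m$, suppose also that $x\mapsto M(x,0)$ is transversal to $\mathcal R_s$ at $y$. Then $y\in\Sigma_{unb}$.*

*Proof.* For $s=m$, use (2) and Lemma 1. Let $s<m$. After row operations, we may write
$$
M=\begin{pmatrix}M'\\M''\end{pmatrix},\qquad N=\begin{pmatrix}N'\\0\end{pmatrix},
$$
where the upper blocks have $s$ rows. Put $L=\ker N$. Transversality says that every linear map $L\to\mathbb R^{m-s}$ has the form $M''(x,0)|_L$. Hence every such map also has the form $M''(x,1)|_L$.

For each vertex $u$, choose $p_u$ with $p_u^\forall=u$, $\|p_u^\exists\|_\infty<1$ and $\hat p_u\in L$. Since
$$
\dim L-2^U=K+1-s-2^U\ge m-s,
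$$
some surjection $L\to\mathbb R^{m-s}$ vanishes on all $\hat p_u$. Choose $x$ such that $M''(x,1)|_L$ is this surjection, and put
$$
\tilde N(t)=\begin{pmatrix}N'+tM'(x,1)\\M''(x,1)\end{pmatrix}.
$$
The matrix $\tilde N(0)$ has rank $m$, and $\rho(\tilde N(0))<1$. By (2) and Lemma 1, we have $\rho(\tilde N(t))<1$ for small $t$. For $t>0$, the matrices $\tilde N(t)$ and $N+tM(x,1)$ have the same kernel, so (3) holds. ∎

### 2.3 A stable obstruction

We next show that a drop in rank can exclude rays in a way that no small perturbation repairs. For $p\in P$, define the closed cone
$$
C(p)=\{d\in\mathbb R^{K+1};\ d_0=0,\ d^\forall=0,\ p_kd_k\le0\text{ whenever }|p_k|=1\}.
$$

**Lemma 2.** *Let $N+tN'$ be admissible for all small $t>0$, and let $w^TN=0$. Then for each vertex $u$ there are $p\in P_u(N)$ and $d\in C(p)$ such that*
$$
Nd+N'\hat p=0,\qquad w^TN'\hat p=0,\qquad w^TN'd=0. \tag{4}
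$$

*Proof.* For small $t>0$, the polytope $P_u(N+tN')$ is nonempty, so it has an extreme point. This point is the unique solution of $K$ equations chosen among the rows of $(N+tN')\hat p=0$ and the equations $p_k=\pm1$. There are finitely many choices, so one of them works along a sequence $t_i\to0^+$.

Cramer's rule gives a rational vector function $p(t)$ with $p(t_i)\in P_u(N+t_iN')$. It is bounded along the sequence and thus has no pole at $0$. The equation $(N+tN')\hat p(t)=0$ holds for infinitely many $t$, hence identically. Multiplying it by $w^T$ shows that $w^TN'\hat p(t)=0$ identically.

Put $p=p(0)$ and $d=\lim_i(\hat p(t_i)-\hat p)/t_i$. Then $p\in P_u(N)$ and $d\in C(p)$. The terms of order at most one in the two identities give (4). ∎

The idea is to choose the data so that the last equation in (4) is dominated by a definite quadratic term.

**Proposition 2.** *Let $m\ge n$, and let $N^*\in\mathcal R_s$ have zero last row. Let $\mathcal S\subseteq\mathcal R_s$ be a smooth submanifold through $N^*$, of codimension $c\le n-1$ in $\mathbb R^{m\times(K+1)}$, whose tangent space at $N^*$ contains $GN^*$ for all $G\in\mathbb R^{m\times m}$. Assume one of the following.*

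- (A) *For some vertex $u^*$ we have $P_{u^*}(N^*)=\{p^*\}$. Moreover, for every $N\in\mathcal S$, the set $P_{u^*}(N)$ lies in the smallest face of $P$ containing $p^*$.*
- (B) *For every vertex $u$ we have $P_u(N^*)=\{p_u\}$, and the vectors $\hat p_u$ span $\ker N^*$.*

*Then there is a system $M^*$ with $M^*(e_n,0)=N^*$ such that:*

1. *the map $y\mapsto M^*(y,0)$ is transversal to $\mathcal S$ at $e_n$;*
2. *if $(M,y)$ is sufficiently close to $(M^*,e_n)$ and $M(y,0)\in\mathcal S$, then $y$ is not an unbounded direction of $M$.*

*Proof.* In case (B), fix any vertex $u^*$ and put $p^*=p_{u^*}$. We use Euclidean and spectral norms.

There is a constant $\gamma$ such that, for all $N\in\mathcal S$ near $N^*$, the inequality
$$
\|d\|\le\gamma\|Nd\| \tag{5}
$$
holds for $d\in C(p^*)$ in case (A), and for $d\perp\ker N$ in case (B). In case (A), uniqueness of $p^*$ gives $C(p^*)\cap\ker N^*=\{0\}$, and (5) follows by compactness of the unit sphere. In case (B), it follows from continuity of the $s$-th singular value.

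Let $Z=\{(x,t);\ x_n=0\}$, which is an $n$-dimensional complement of the line spanned by $(e_n,0)$. Choose a system $M^0$ with $M^0(e_n,0)=N^*$ such that

- $y\mapsto M^0(y,0)$ is transversal to $\mathcal S$ at $e_n$, and
- the linear map $\beta(z):=M^0(z)\hat p^*\in\mathbb R^m$ is injective on $Z$.

The first requirement can be met because $c\le n-1$, and the second because $m\ge n$. Each excludes only a proper algebraic set of restrictions $M^0|_Z$, so both can be met at once.

Let $\sigma>0$ be the minimum of $\|\beta(z)\|$, and $\kappa$ the maximum of $\|M^0(z)\|$, over unit vectors $z\in Z$. Fix $\lambda>\kappa\gamma/\sigma$ and define
$$
M^*(z)=M^0(z)+\lambda\,e_m\beta(z)^TN^*.
$$
Since $N^*\hat p^*=0$, we have $M^*(e_n,0)=N^*$ and $M^*(z)\hat p^*=\beta(z)$. The added term has the form $GN^*$, so it is tangent to $\mathcal S$. This proves claim 1.

Suppose that claim 2 fails. Then there are $(M^i,y_i)\to(M^*,e_n)$, $i\geq1$, with $N_i:=M^i(y_i,0)\in\mathcal S$, and points $x_i$ satisfying (3). After adding a multiple of $y_i$ to $x_i$, we have $z_i:=(x_i,1)\in Z$. All $N_i$ have the same rank as $N^*$, so there are $w_i\to e_m$ with $w_i^TN_i=0$. Lemma 2 at the vertex $u^*$ provides $p^i\in P_{u^*}(N_i)$ and $d^i\in C(p^i)$ with
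$$
N_id^i+M^i(z_i)\hat p^i=0,\qquad w_i^TM^i(z_i)d^i=0. \tag{6}
$$
Compactness of $P$ and uniqueness of $p^*$ give $p^i\to p^*$.

We check that (5) may be applied to $N_i$ and $d^i$ for large $i$. In case (A), every bound active at $p^*$ is active at $p^i$, so $d^i\in C(p^i)\subseteq C(p^*)$.

In case (B), apply Lemma 2 at every vertex $u$. It gives points $p^i_u\in P_u(N_i)$ with $w_i^TM^i(z_i)\hat p^i_u=0$, and these converge to $p_u$. Since $\dim\ker N_i=\dim\ker N^*$, the vectors $\hat p_u^i$ span $\ker N_i$ for large $i$. Thus $w_i^TM^i(z_i)$ vanishes on $\ker N_i$. We may therefore replace $d^i$ by its projection onto $(\ker N_i)^\perp$ without affecting (6).

Now divide both $z_i$ and $d^i$ by $\|z_i\|$. Equations (6) are preserved, and the $d^i$ are then bounded by (5). Along a subsequence, we obtain a unit vector $z\in Z$ and a vector $d$ such that
$$
N^*d=-\beta(z),\qquad \|d\|\le\gamma\|\beta(z)\|,\qquad e_m^TM^*(z)d=0.
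$$
It follows that
$$
0=e_m^TM^0(z)d-\lambda\|\beta(z)\|^2\le\|\beta(z)\|(\kappa\gamma-\lambda\sigma)<0,
$$
which is impossible. ∎

**Remark 1.** Claim 1 and the implicit function theorem have the following consequence. For $(M,t)$ near $(M^*,0)$, the vectors $y$ near $e_n$ with $M(y,t)\in\mathcal S$ form a nonempty manifold of dimension $n-c$. A suitable fixed $c$-dimensional affine space through $e_n$ meets this manifold in a locally unique point $y(M,t)$, which depends continuously on $(M,t)$.

If $M(y(M,0),0)$ is admissible, then $y(M,0)\in\Sigma_{gap}$ by claim 2. If $t>0$ and $M(y(M,t),t)$ is admissible, then $y(M,t)/t\in\Sigma$.

## 3 Special cases

### 3.1 Ordinary, symmetric, Toeplitz and Hankel systems

The solution sets of these classes were described by Alefeld, Kreinovich and Mayer [1]. Here the data need not be generic.

**Corollary 1.** *Suppose that the span of $A^{(1)},\dots,A^{(K)}$ contains all Hankel matrices, or all Toeplitz matrices, or (for $m=n$) all symmetric matrices. Then for all but finitely many $r>0$, the system $M_r$ is exact for every choice of $b^{(0)},\dots,b^{(K)}$.*

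*Proof.* By Theorem 1, it suffices to show that $\operatorname{rank}M(y,0)=m$ for $y\ne0$. Otherwise there is $w\ne0$ with $w^TSy=0$ for all $S$ in the given class.

For symmetric matrices, $S=wy^T+yw^T$ gives a contradiction. For Hankel matrices, the condition says that the product of the nonzero polynomials $\sum_iw_i\zeta^i$ and $\sum_jy_j\zeta^j$ is zero, which is impossible. The Toeplitz case follows by reversing the entries of $y$. ∎

In particular, the corollary covers united solution sets of ordinary, symmetric, Toeplitz and Hankel interval systems in which every matrix entry has a positive radius. Equation (1) shows that exceptional values of $r$ do occur.

### 3.2 Generic systems

We first record three consequences of the tools from Section 2.

*Counting.* Consider a semialgebraic set of pairs $(M,z)$ with $z\in\mathbb R^q$. Suppose that for each fixed $z$, the corresponding systems $M$ form a set of codimension at least $c$. By (T1), for almost all $M$ the corresponding points $z$ form a set of dimension at most $q-c$.

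*Transversality.* The map $(M,y)\mapsto M(y,0)$ is a submersion for $y\ne0$. By (T3), for almost all $M$ the map $y\mapsto M(y,0)$ on $\mathbb R^n\setminus\{0\}$ is transversal to every $\mathcal R_s$. We call such systems *transversal*. For them, the set $Y_s=\{y\ne0;\ \operatorname{rank}M(y,0)=s\}$ satisfies
$$
\dim Y_s\le n-(m-s)(K+1-s). \tag{7}
$$
The sets $Y_s$ and $\Sigma_{gap}$ are unions of open half-lines, so they are empty whenever their dimension is at most $0$. If $M$ is transversal, then so is $M_r$.

*Scaling.* Let $\mathcal B$ be a semialgebraic set of systems. Suppose that for almost all $M$, we have $M_r\in\mathcal B$ for only finitely many $r$. By Fubini's theorem, $\{M;\ M_r\in\mathcal B\}$ has measure zero for some $r>0$. Since $M\mapsto M_r$ is a linear automorphism, $\mathcal B$ has measure zero.

We can now decide density for united solution sets of every format. The dimension count in part 2 rests on the classical description of singular pencils by compression spaces; see Eisenbud and Harris [6] and Chan and Ilten [4, Theorem 1.1].

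**Theorem 2.** *Let $U=0$. The following holds for almost all systems.*

1. *If $K\ge m$ or $n>m$, then $\Sigma_{unb}\setminus\{0\}$ is dense in $\Sigma_{ker}\setminus\{0\}$.*
2. *If $K<m$ and $n\le m$, then $\Sigma_{ker}\setminus\{0\}$ has local dimension $K-(m-n)$ at each of its points, whereas*
$$
\dim(\Sigma_{unb}\setminus\{0\})\le K-2(m-n)-1.
$$
*In particular, $\Sigma_{unb}\setminus\{0\}$ is nowhere dense in $\Sigma_{ker}\setminus\{0\}$.*

*Proof.* Let $X=\{(y,p)\in\mathbb R^n\times\mathbb R^K;\ y\ne0,\ A(p)y=0\}$. Restrict $p$ to the affine hull of a face of $P$. The map $(M,y,p)\mapsto A(p)y$ is a submersion for $y\ne0$, as one sees by varying $A^{(0)}$. By (T3), for almost all $M$, zero is a regular value of $(y,p)\mapsto A(p)y$ under each of these restrictions.

Hence $X$ is empty or a manifold of dimension $n+K-m$. Moreover, by the implicit function theorem, the coordinates of $p$ that equal $\pm1$ can be moved inwards while staying in $X$. So each point of $X$ with $p\in P$ is a limit of points of $X$ with $p\in\operatorname{int}P$.

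Call $(y,p)\in X$ *good* if
$$
\operatorname{rank}\big(A^{(1)}y\mid\cdots\mid A^{(K)}y\big)=\min(m,K),\qquad \operatorname{rank}A(p)=\min(m,n-1).
$$
For fixed $(y,p)$, the equation $A(p)y=0$ defines a subspace of systems of codimension $m$. Within this subspace, the first matrix is arbitrary and the second is an arbitrary matrix annihilating $y$. So each rank condition fails only on a proper algebraic subset. By counting, for almost all $M$ the points that are not good have dimension less than $n+K-m$. Consequently, the good points with $p\in\operatorname{int}P$ form an open subset $X'$ of $X$ that is dense in $X\cap(\mathbb R^n\times P)$.

For part 1, let $(y,p)\in X'$. If $K\ge m$, then $M(y,0)$ has rank $m$ and $\rho(M(y,0))<1$, so $y\in\Sigma_{unb}$ by Proposition 1. If $n>m$, then $A(p)$ is surjective. The real system $A(p)x=b(p)$ then has a line of solutions in direction $y$.

For part 2, the projection $(y,p)\mapsto y$ is injective on $X'$ by the first rank condition. This gives the local dimension of $\Sigma_{ker}\setminus\{0\}$.

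Now let $y\neq0$ and $x$ satisfy (3), and put $N=M(y,0)$, $N'=M(x,1)$. The columns of $N+tN'$ are dependent for infinitely many $t$, hence over $\mathbb R(t)$. So there is a polynomial vector $\sum_it^iv_i$ annihilated by $N+tN'$, with $v_0\ne0$. Comparing coefficients gives $Nv_0=0$ and $N'v_i=-Nv_{i+1}$.

Let $V$ be the span of the $v_i$, and put $j=\dim V$, so that $1\le j\le K+1\le m$. Then $N'V\subseteq NV$ and $\dim NV\le j-1$. Thus both matrices map $V$ into a subspace $W$ of dimension $j-1$. For fixed $V$ and $W$, this imposes $2j(m-j+1)$ independent linear conditions. Letting $V$ and $W$ vary, we find that $(N,N')$ lies in a fixed semialgebraic set of codimension at least
$$
\begin{aligned}
&\min_j\ \big[\,2j(m-j+1)-j(K+1-j)-(j-1)(m-j+1)\,\big]\\
&\qquad=\min_j\ \big[\,m+1+j(m-K-1)\,\big]=2m-K.
\end{aligned}
$$

The vectors $(y,0)$ and $(x,1)$ are linearly independent, so $M\mapsto(N,N')$ is a linear surjection. By counting, for almost all $M$ the pairs $(x,y)$ with $y\ne0$ satisfying (3) form a set of dimension at most $2n-2m+K$. Each nonempty fibre over $y$ contains a line $x+\mathbb Ry$. The stated bound and nowhere density follow from (T1). ∎

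Density leaves open whether a thin set of kernel vectors is missed. The next theorem determines how large this set can be. We allow universal parameters, since they cause no extra work. For $U=0$, both $K+1-m\ge2^U$ and $E\ge m$ mean $K\ge m$.

**Theorem 3.**

1. *If $K+1-m\ge2^U$, then almost all systems satisfy $\dim\Sigma_{gap}\le m+n-3-K$.*
2. *If $E\ge m\ge n$ and $K\le m+n-4$, then there is a nonempty open set of systems with $\Sigma\ne\emptyset$ and $\dim\Sigma_{gap}\ge m+n-3-K$.*

*Proof.* 1. Let $M$ be transversal and put $Y=\bigcup_{s<m}Y_s$. By (7), we have $\dim Y\le m+n-2-K$. By (T1), the level set
$$
Y(r)=\{y\in Y;\ \rho(M(y,0))=r\}
$$
has dimension at most $m+n-3-K$ for all but finitely many $r$. For $r$ outside the finite set of Theorem 1, that theorem and Proposition 1 show that the set $\Sigma_{gap}$ of $M_r$ is contained in $Y(r)$. The scaling argument completes the proof.

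2. Number the existential parameters first, and note that $m\ge n\ge4$. Let $N^*$ be the matrix whose last row is zero and whose first $m-1$ rows express the equations
$$
p_k=0\quad(k=1,\dots,m-2),\qquad \sum_{k=m-1}^{E}(p_k-1)-\frac1{U+1}\sum_{k=E+1}^K(p_k-1)=0 .
$$
Every $N\in\mathcal R_{m-1}$ near $N^*$ factors uniquely as $N=B\tilde N$. Here $B$ consists of the columns $1,\dots,m-1$ of $N$, and $\tilde N$ has the identity matrix in these columns. The entries of $B$ and the remaining entries of $\tilde N$ are local coordinates on $\mathcal R_{m-1}$.

The equation $N\hat p=0$ is equivalent to $\tilde N\hat p=0$, which reads
$$
p_k=\ell_k(p_m,\dots,p_K)\quad(k=1,\dots,m-2),\qquad \sum_{k=m-1}^Ka_kp_k=a_0,
$$
with affine functions $\ell_k$ and $a_{m-1}=1$. Take a neighbourhood of $N^*$ so small that $|\ell_k|<1$ on $P$, $a_k>0$ for $m-1\le k\le E$, $a_k<0$ for $k>E$, and $\sum_{k>E}|a_k|<1$. In this neighbourhood, define $\mathcal S$ by
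$$
a_0=\sum_{k=m-1}^Ka_k .
$$
This is a hypersurface of $\mathcal R_{m-1}$, so its codimension in the space of all matrices is $c=K+3-m\le n-1$. Since $B$ is unrestricted, the tangent space of $\mathcal S$ at $N^*$ contains all $GN^*$.

For $N\in\mathcal S$, the last equation of $\tilde N\hat p=0$ becomes
$$
\sum_{k=m-1}^Ea_k(1-p_k)=\sum_{k=E+1}^K|a_k|(1-p_k).
$$
Its right-hand side lies in $[0,2]$. We can therefore satisfy it with $p_m=\dots=p_E=1$ and a suitable $p_{m-1}\in[-1,1]$. Thus every $N\in\mathcal S$ is admissible.

At the vertex $u^*=(1,\dots,1)$ the right-hand side is zero, which forces $p_k=1$ for all $k\ge m-1$. Hence condition (A) holds with $p^*=(0,\dots,0,1,\dots,1)$, where there are $m-2$ zeros. By Proposition 2 and Remark 1, every system near $M^*$ has $\Sigma\ne\emptyset$, and its set $\Sigma_{gap}$ contains a manifold of dimension $n-c=m+n-3-K$. ∎

**Example 1.** The smallest format in part 2 is $m=n=K=4$, $U=0$. The mechanism is visible in the system
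$$
\begin{gathered}
x_1=(p_1+p_2)x_4,\qquad x_2=p_3x_4,\qquad p_4x_4=1,\\
x_3=(p_1+p_2)x_1+(p_1-p_2+p_3)x_2+p_4,
\end{gathered}
$$
with $p_1,p_2\in[0,1]$ and $p_3,p_4\in[-1,1]$. The choice $p=0$ shows that $e_4\in\Sigma_{ker}$, and $(0,0,1/\alpha,\alpha)^T\in\Sigma$ for all $\alpha\ge1$. Multiplying the last equation by $x_4$ gives
$$
x_3x_4=x_1^2+x_2^2+1+(p_1-p_2)x_4x_2,\qquad\text{where } |(p_1-p_2)x_4|\le|x_1| .
$$
So every solution satisfies $1\le x_3x_4\le1+2x_1^2+2x_2^2$. Along a ray in direction $e_4$, the coordinates $x_1,x_2,x_3$ are constant, and these inequalities cannot hold. Thus $e_4\notin\Sigma_{unb}$.

## 4 Extensions

We now treat all quantifier patterns. The delicate case is $K=m+n-3$, where the hypothesis of Proposition 1 reads $2^U\le n-2$. The following lemma will show that this exponential bound is necessary.

**Lemma 3.** *Let $1\le f\le2^U-U-1$ and $E\ge U+2f+1$. Then there is an affine subspace $H\subseteq\mathbb R^K$ of dimension $U+f$ with the following properties. For each vertex $u$, exactly one point $p_u\in H\cap P$ has $p_u^\forall=u$, and the points $p_u$ affinely span $H$.*

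*Proof.* The intervals $[2^j-j,\ 2^{j+1}-j-2]$, $j=1,\dots,U-1$, cover the integers from $1$ to $2^U-U-1$. So we can write
$$
f=2^j-j-2+h,\qquad 1\le j\le U-1,\quad 2\le h\le2^j .
$$
Partition $\{\pm1\}^j$ into nonempty classes $V_1,\dots,V_h$, with $V_1$ a singleton. In the variables $u\in\mathbb R^U$, $\lambda_v$ for $v\in\{\pm1\}^j$, and $\mu_i^\pm$ for $i=1,\dots,h$, consider the equations
$$
\begin{gathered}
\sum_v\lambda_v=1,\qquad \mu_i^++\mu_i^-=\sum_{v\in V_i}\lambda_v\quad(i=1,\dots,h),\\
(u_1,\dots,u_j)=\sum_v\lambda_vv,\qquad u_{j+1}=\sum_{i=1}^h(\mu_i^+-\mu_i^-).
\end{gathered}
$$
They are independent, so they define an affine space of dimension $U+2^j+h-j-2=U+f$.

Eliminate the variable $\lambda_v$ with $V_1=\{v\}$, which equals $\mu_1^++\mu_1^-$. Besides $u$, there remain $2^j-1+2h$ variables. Since $2^j\ge j+1$ and $U\ge j+1$, we have
$$
2^j-1+2h\le 2^{j+1}-j-2+2h\le U+2f+1\le E .
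$$
Identify these variables with $(p_k+1)/2$ for distinct existential indices $k$. Set the other existential parameters to zero, and put $p^\forall=u$. This defines $H$. The set $H\cap P$ corresponds to the solutions with $\lambda,\mu\ge0$ and $u\in[-1,1]^U$, since the bounds $\lambda,\mu\le1$ are then automatic.

Let $u$ be a vertex. Then $\lambda$ must be concentrated at $v=(u_1,\dots,u_j)$. Hence $\mu_i^\pm=0$ if $v\notin V_i$, and $\mu_i^\pm=(1\pm u_{j+1})/2$ if $v\in V_i$. This gives existence and uniqueness of $p_u$.

The points with $\lambda,\mu>0$ and $|u_l|<1$ for $l>j+1$ form a nonempty open subset of $H$. Given such a point, draw a random vertex $\xi$ as follows.

- Its first $j$ entries equal $v$ with probability $\lambda_v$.
- Given $v\in V_i$, the next entry is $\pm1$ with probability $\mu_i^\pm/(\mu_i^++\mu_i^-)$.
- The remaining entries are independent signs with means $u_l$.

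The expectation of $p_\xi$ is the given point. So the convex hull of the points $p_u$ has nonempty interior in $H$. ∎

**Theorem 4.** *Almost all systems are exact if at least one of the following conditions holds:*

- (i) $K\ge m+n-2$;
- (ii) $K=m+n-3$ *and* $2^U\le n-2$;
- (iii) $(m-E)(U+1)\ge n$.

*Under* (iii), *almost all systems have $\Sigma_{ker}=\{0\}$. Conversely, if $m\ge n$ and none of the conditions holds, then there is a nonempty open set of systems with $\Sigma\ne\emptyset$ that are not exact.*

*Proof.* "Sufficiency." Let $M$ be transversal. Under (i), for $s<m$ we have
$$
(m-s)(K+1-s)\ge K+2-m\ge n .
$$
By (7), $M(y,0)$ has rank $m$ for every $y\ne0$. By Theorem 1, $M_r$ is exact for all but finitely many $r$, and the scaling argument applies.

Under (ii), we have $K+1-m=n-2\ge2^U$. Part 1 of Theorem 3 gives $\dim\Sigma_{gap}\le0$ for almost all systems, and hence $\Sigma_{gap}=\emptyset$.

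Under (iii), we have $E<m$. By (2), a nonzero kernel vector lies in some $Y_s$ with $s\le E$. For such $s$,
$$
(m-s)(K+1-s)\ge(m-E)(U+1)\ge n,
$$
so $Y_s=\emptyset$ by (7).

"Necessity." Let $m\ge n$ and suppose that (i)–(iii) all fail. If $E\ge m$ and $K\le m+n-4$, use part 2 of Theorem 3. Two cases remain. In each, we construct a matrix $N^*$ of rank $s<m$ whose last $m-s$ rows vanish, such that Proposition 2 applies with $\mathcal S=\mathcal R_s$ and condition (B).

*Case 1: $E<m$ and $(m-E)(U+1)\le n-1$.* Put $s=E$, and let the nonzero rows of $N^*$ express $p^\exists=0$. Condition (B) is immediate. The codimension of $\mathcal R_s$ is $(m-E)(U+1)\le n-1$.

*Case 2: $E\ge m$, $K=m+n-3$ and $2^U\ge n-1$.* Put $f=E-m+1=n-2-U$. Then
$$
1\le f\le2^U-U-1,\qquad E=m+f-1\ge n+f-1=U+2f+1 .
$$
Take $H$ from Lemma 3. The vectors $\hat p$ with $p\in H$ span a subspace of $\mathbb R^{K+1}$ of dimension $U+f+1=n-1$, and so of codimension $m-1$. Put $s=m-1$, and let $N^*$ have this subspace as its kernel and zero last row. Condition (B) holds by Lemma 3. The codimension of $\mathcal R_s$ is $K+2-m=n-1$.

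In both cases $N^*$ is admissible, since every $P_u(N^*)$ is nonempty. Take $M^*$ from Proposition 2, and fix $r>1$ so close to $1$ that Remark 1 applies on a neighbourhood of $M^*_r$. The matrix $N^\circ=M_r^*(e_n,0)$ has rank $s$, so $y(M^*_r,0)=e_n$. Moreover, $\rho(N^\circ)\le1/r<1$.

A matrix in $\mathcal R_s$ near $N^\circ$ has the same kernel as the matrix formed by its first $s$ rows. The existential part of the latter has rank $s$, by (2) applied to $N^\circ$. By Lemma 1, with $s$ in place of $m$, the function $\rho$ is continuous on $\mathcal R_s$ near $N^\circ$.

Therefore $M(y(M,t),t)$ is admissible for all $M$ near $M_r^*$ and all small $t\ge0$. By Remark 1, each such system has $\Sigma\ne\emptyset$ and $\Sigma_{gap}\ne\emptyset$. ∎

Setting $U=0$ and $m=n$ gives the threshold announced in the introduction.

**Corollary 2.** *For united solution sets of $n\times n$ systems with $K\ge1$ parameters, almost all systems are exact if and only if $K\ge\max(n,\,2n-3)$.*

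## 5 Conclusion

The difference between the kernel and the unbounded directions is not caused by degenerate data alone. For generic square systems of order $n\ge3$ with united solutions, $n$ parameters make the unbounded directions dense among the nonzero kernel vectors, but $2n-3$ are needed to obtain all of them. For $m\ge n$ we decided generic exactness for every quantifier pattern. We also showed that several standard structured classes are exact for all but finitely many scalings of the radii.

For underdetermined systems, we proved generic density in the united case and the sufficiency of the conditions of Theorem 4. We have not classified generic exactness there, since the obstruction in Proposition 2 uses $m\ge n$.

## References

1. G. Alefeld, V. Kreinovich, and G. Mayer. On the solution sets of particular classes of linear interval systems. *J. Comput. Appl. Math.*, 152:1–15, 2003.
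2. J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
3. J. Bolte, A. Daniilidis, A. Lewis, and M. Shiota. Clarke subgradients of stratifiable functions. *SIAM J. Optim.*, 18(2):556–572, 2007.
4. M. Chan and N. Ilten. Fano schemes of determinants and permanents. *Algebra Number Theory*, 9(3):629–679, 2015.
5. L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
6. D. Eisenbud and J. Harris. Vector spaces of matrices of low rank. *Adv. Math.*, 70(2):135–155, 1988.
7. V. Guillemin and A. Pollack. *Differential Topology*. Prentice-Hall, 1974.
8. M. Hladík. On unbounded directions of linear interval parametric systems and their extensions to AE solutions. arXiv:2002.07661, 2020.
9. C. Jansson. Calculation of exact bounds for the solution set of linear interval systems. *Linear Algebra Appl.*, 251:321–340, 1997.
10. E. D. Popova. Explicit description of AE solution sets for parametric linear systems. *SIAM J. Matrix Anal. Appl.*, 33(4):1172–1189, 2012.
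11. E. D. Popova. On the unbounded parametric tolerable solution set. *Numer. Algorithms*, 69(1):169–182, 2015.
12. E. D. Popova. Necessary and sufficient conditions for regularity of interval parametric matrices. arXiv:2106.14317, 2021.
13. I. A. Sharaya. On unbounded tolerable solution sets. *Reliab. Comput.*, 11(5):425–432, 2005.
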